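\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\G}{\mathcal G}
\newcommand{\LG}{L_{\mathcal G}}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\begin{frontmatter}

\title{Number of Levels for Saturation-free Edge Agreement of Second-order
Multi-agent Systems under Worst-case Dynamic Quantization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This work asks how many levels a zooming quantizer needs when double
integrators seek edge agreement from relative measurements over a digraph with
a spanning tree. We require that no quantizer saturates, whatever errors occur
within its accuracy. First, on every such digraph the least number of levels,
over all constant gains and prescribed zooming schedules, is determined within
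a factor of three by the impulse response of the directed edge Laplacian. Next,
the worst case over $N$ agents is found. With one common zooming variable it is
infinite for weighted digraphs with $N\ge3$, and amounts to
$\log_2N!+O(\log N)$ bits for unit weights. With a fixed scale factor on each
edge it drops to $\Theta(N^2)$ levels, uniformly in the weights. The key step
is an inequality of optimal order: the law of a time-homogeneous
continuous-time Markov chain on $N$ states travels a distance $O(N)$ in total
variation. Finally, for Filippov solutions with the exact uniform quantizer, a
common zooming variable is shown to need exponentially many levels on some
unit-weight digraphs even if saturation is allowed.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Agents that coordinate through digital sensors or channels see each other only
to a finite precision. A fixed quantizer with finitely many levels generally
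leaves a residual disagreement. The zooming technique \cite{liberzon} removes
it by shrinking the quantizer as the state contracts, provided that the number
of levels is large enough. That number is the price of the method, and it
matters how the price depends on the network.

Two kinds of scheme have been studied. In the first, each agent encodes its own
state and its neighbors run decoders with memory. Zooming encoders were used
for average consensus in \cite{carli}. One bit per message suffices for single
integrators \cite{li11}, and two bits for double integrators \cite{li12}, on
undirected graphs. Digraphs are handled with a fixed number of bits in
\cite{qiu} for harmonic oscillators, and recently in \cite{makridis} for
averaging. In the second kind, the relative measurements themselves are
quantized and fed back, with no decoder \cite{dimarogonas,liu}. For double
integrators on digraphs, Zeng, Wang and Zheng \cite{zengstatic} treat static
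quantizers by means of the directed edge Laplacian. Zeng, Wang, Zheng and Zhao
\cite{zeng}, whose work is our starting point, add a zooming variable shared by
all edges. They obtain asymptotic edge agreement when the ratio of range to
step exceeds a bound computed from a Lyapunov equation. This bound depends on
the weights and is only sufficient. We know of no converse, and of no bound in
terms of the number of agents alone.

In this paper we ask how many levels the scheme of \cite{zeng} really needs,
and how much of this is the cost of sharing one zooming variable. As in
\cite{liberzon,zeng}, a quantizer is described by its range and its error
bound, and the signals must stay in range. There are three contributions.
Firstly, Theorem \ref{main} gives the least number of levels on every digraph
with a spanning tree, within a factor of three. Secondly, a constant scale
factor on each edge reduces the worst case over $N$ agents to $\Theta(N^2)$
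levels, whatever the weights (Theorem \ref{scaled}). This rests on a bound for
the length of the trajectory of a Markov chain (Theorem \ref{length}). Thirdly,
without scale factors the worst case is infinite, and it is factorial for unit
weights (Theorem \ref{common}). An exponential lower bound survives for
Filippov solutions with the exact quantizer and with saturation allowed
(Theorem \ref{exact}).

Treating quantization errors through peak gains is standard
\cite{picasso,frasca}, and so is optimizing a peak gain by diagonal scaling
\cite{khammash}. What we add is a converse valid for all gains, and estimates
that hold uniformly over the graph.

Section 2 fixes the notation and the problem. Section 3 contains the results
and proofs. Section 4 revisits the example of \cite{zeng}, and Section 5
concludes.

\section{Basic Notions and Preliminary Results}

\subsection{Graph, Matrix and Markov Chain}

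Absolute values and inequalities of vectors and matrices are entrywise. We
write $\|\cdot\|$ for the maximal absolute row sum and $\rho$ for the spectral
radius. For a positive vector $m$, let $\|z\|_m=\max_k|z_k|/m_k$.

Let $\G$ be a digraph on $N\ge2$ nodes without loops or multiple edges. An edge
$e_k=(j,i)$ of weight $w_k=a_{ij}>0$ means that $i$ measures $j$. Put
$d_i=\sum_ja_{ij}$. Column $k$ of the incidence matrix $E$ has $+1$ in row $j$
and $-1$ in row $i$. Column $k$ of $E_\odot^w$ has the single nonzero entry
$-w_k$, in row $i$. The graph Laplacian and the edge Laplacian are
$\LG=E_\odot^wE^T$ and $L_e=E^TE_\odot^w$. The range of $E^T$ is the
\emph{cut space}.

The matrix $P_t=e^{-t\LG}$ is the transition matrix of the Markov chain $X_t$
that jumps from $i$ to $j$ at rate $a_{ij}$. Its hitting time of $j$ is
$\tau_j$. The eigenvalue $0$ of $\LG$ is semisimple and the others have
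positive real parts, so $\LG P_t$ decays exponentially.

Except in Section 3.1, $\G$ is \emph{quasi-strongly connected}, that is, it has
a directed spanning tree. Then $0$ is a simple eigenvalue, and
$e^{-tL_e}E^T=E^TP_t$ decays exponentially. Hence the matrix
\[
\Gamma=\int_0^\infty\bigl|L_ee^{-tL_e}\bigr|\,dt
\]
is finite. Since $L_ee^{-tL_e}=E^TP_tE_\odot^w$, for $e_k=(j,i)$ and
$e_l=(y',y)$ we have
\begin{equation}\label{entry}
\Gamma_{kl}=w_l\int_0^\infty|P_t(i,y)-P_t(j,y)|\,dt .
\end{equation}
We set $\kappa(\G,m)=\|\Gamma m\|_m$. By the Collatz--Wielandt formula,
\begin{equation}\label{cw}
\inf_{m>0}\kappa(\G,m)=\rho(\Gamma).
\end{equation}

The following facts are classical; see \cite[Chapters 2 and 3]{aldousfill}.

\begin{lemma}\label{facts}
(a) If $\EE_i\tau_j<\infty$, then
$f(i)-f(j)=\EE_i\int_0^{\tau_j}(\LG f)(X_s)\,ds$ for every function $f$.

(b) Let the chain be irreducible with stationary law $\pi$, and let
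$c=\EE_i\tau_j+\EE_j\tau_i$ be the commute time of $i\ne j$. A round trip from
$i$ to $j$ and back spends mean time $c\pi_y$ at $y$.

(c) In a connected undirected network on $N$ nodes with conductances
$\varphi_l$, the effective resistance $R(i,j)$ is the reciprocal of the least
energy $\sum_l\varphi_l(f(y)-f(y'))^2$ subject to $f(i)-f(j)=1$. Moreover
$\sum_l\varphi_lR(y,y')=N-1$ (Foster). Here $y,y'$ are the ends of link $l$.

(d) Let an irreducible chain be reversible for masses $\pi_y$, and take the
conductances $\pi_ya_{yy'}$. From any start, the mean time spent at $y$ before
$\tau_j$ is at most $\pi_yR(y,j)$.
\end{lemma}

\subsection{Multi-agent System with Dynamic Uniform Quantization}

The agents obey $\dot x_i=v_i$, $\dot v_i=u_i$. Quantization acts on each
coordinate separately, so we take $x_i,v_i$ scalar. For even $K$, the $K$-level
uniform quantizer $q(z)$ is $2\lfloor z/2\rfloor+1$ clipped to $[1-K,K-1]$. Put
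$q_\mu(z)=\mu q(z/\mu)$, so that $|q_\mu(z)-z|\le\mu$ whenever $|z|\le K\mu$.
Up to the unit of $\mu$, this is the quantizer of \cite{zeng} with range
$\mathcal M$, step $\Delta$ and $K=2\mathcal M/\Delta$.

Given constant \emph{scale factors} $m_k>0$ and a zooming variable $\mu(t)$,
the protocol is
\begin{equation}\label{protocol}
u_i=\sum_{e_k=(j,i)}w_k\bigl[\alpha\,q_{m_k\mu}(x_j-x_i)
+\beta\,q_{m_k\mu}(v_j-v_i)\bigr].
\end{equation}
The choice $m=\one$ is the protocol of \cite{zeng}. The edge states $x_e=E^Tx$
and $v_e=E^Tv$ lie in the cut space and satisfy
\begin{equation}\label{edge}
\dot x_e=v_e,\qquad
\dot v_e=-L_e\bigl[\alpha(x_e+\epsilon_x)+\beta(v_e+\epsilon_v)\bigr].
\end{equation}
For every $k$ and almost every $t$, the errors obey
\begin{equation}\label{err}
|x_{e,k}|\le K\mu m_k\Rightarrow|\epsilon_{x,k}|\le\mu m_k,\qquad
|v_{e,k}|\le K\mu m_k\Rightarrow|\epsilon_{v,k}|\le\mu m_k .
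\end{equation}
A \emph{trajectory} is a solution of \eqref{edge} in the cut space whose errors
are measurable, locally bounded and satisfy \eqref{err}. This includes all
Filippov solutions under \eqref{protocol}, as well as shifted grids and dither
of the same accuracy. A \emph{schedule} is a prescribed positive step function
$\mu(t)\to0$ with finitely many steps in each bounded interval. It need not be
monotone.

\begin{definition}\label{def}
A real number $K>0$ is \emph{feasible} for $(\G,m)$ if there are gains
$\alpha,\beta>0$ and a schedule such that every trajectory starting close
enough to the origin satisfies
\begin{equation}\label{range}
|x_e(t)|\le K\mu(t)m,\qquad|v_e(t)|\le K\mu(t)m\qquad(t\ge0).
\end{equation}
The infimum of the feasible numbers is $K^*(\G,m)$.
\end{definition}

Condition \eqref{range} excludes saturation on tree and co-tree edges alike,
and it implies edge agreement, $x_e,v_e\to0$. Multiplying $\mu$ by a constant
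dilates the set of admissible initial states by that constant. Any known
bounded set of initial states can therefore be covered.

\section{Quantization Levels for Edge Agreement under Directed Graph}

\subsection{Length of the Trajectory of a Markov Chain}

In this subsection $\G$ is any weighted digraph on $N$ nodes. Let
$\omega(t)=\|\LG P_t\|$ be the largest speed, in $\ell_1$, of the law of $X_t$.
It is integrable, and it is nonincreasing because $\|P_s\|=1$.

\begin{theorem}\label{length}
There is an absolute constant $C$ such that, for all weights,
\[
\int_0^\infty\|\LG e^{-t\LG}\|\,dt\le CN .
\]
\end{theorem}

We charge the length travelled to the increments of one bounded monotone
function. For $\lambda>0$ put
\[
\theta_j(\lambda)=\lambda\int_0^\infty e^{-\lambda t}P_t(j,j)\,dt\in(0,1],
\qquad\Theta=\sum_j\theta_j\le N .
\]
The function $\Theta$ is also known as the mean number of roots of a random
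spanning forest \cite{avena}.

\begin{lemma}\label{resolvent}
Each $\theta_j$ is nondecreasing, and
$\int_0^\infty\|\LG(I+t\LG)^{-2}\|\,dt\le2N$.
\end{lemma}

\begin{proof}
The matrix $G_\lambda=\lambda(\lambda I+\LG)^{-1}$ is stochastic. By the strong
Markov property, $G_\lambda(i,j)=F_{ij}\theta_j$, where
$F_{ij}=\EE_ie^{-\lambda\tau_j}\in[0,1]$ is nonincreasing in $\lambda$. The
$(j,j)$ entry of $(\lambda I+\LG)G_\lambda=\lambda I$ gives
\[
\frac1{\theta_j}=1+\sum_ia_{ji}\frac{1-F_{ij}}\lambda
=1+\sum_ia_{ji}\,\EE_i\int_0^{\tau_j}e^{-\lambda t}dt ,
\]
so $\theta_j$ is nondecreasing. Hence
$\partial_\lambda G_\lambda(i,j)\le F_{ij}\theta_j'\le\theta_j'$. Each row of
$\partial_\lambda G_\lambda=\LG(\lambda I+\LG)^{-2}$ sums to zero, so its
absolute sum is twice the sum of its positive entries. Thus
$\|\LG(\lambda I+\LG)^{-2}\|\le2\Theta'(\lambda)$. Integrate over $\lambda$ and
substitute $\lambda=1/t$.
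\end{proof}

Lemma \ref{resolvent} will handle the times at which $t\omega(t)$ is bounded.
The next lemma shows that a large $t\omega(t)$ forces the chain through many
states to which it does not soon return. Playing the variance of a martingale
against the number of states is an idea of Aldous and Shepp
\cite{aldousshepp}, who applied it to absorption times.

\begin{lemma}\label{count}
Suppose $\omega(4t)>\omega(t)/8$ and $t\omega(t)\ge2^{27}$. Then, with
$\lambda=2^{-19}t\omega(t)^2$,
\[
t\omega(t)\le2^{35}\bigl(\Theta(\lambda)-\Theta(\lambda/8)\bigr).
\]
\end{lemma}

\begin{proof}
Write $\omega=\omega(t)$, $b=1/\lambda$ and $H=1/(32\omega)$. Then
$\lambda H=2^{-24}t\omega\ge8$ and $H\le t$. Let
\[
S=\bigl\{j:\ \PP_j(X_r=j\text{ for some }r\in[b,H])\le1/4\bigr\}.
\]

\emph{The chain spends much time in $S$.} Choose $i$ and $f$ with $|f|\le1$
such that $f_s=P_sf$ has $\dot f_{4t}(i)=\omega(4t)$. For $s\ge2t$ we have
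$|\dot f_s|\le\omega$ and $|\ddot f_s|\le\omega(s/2)^2\le\omega^2$. Start the
chain at $i$. Then $M_s=f_{4t-s}(X_s)$ is a martingale on $[0,4t]$, and
$V(s)=\EE M_s^2$ is nondecreasing with values in $[0,1]$.

Fix $s\in[0,t]$. The variable $\dot f_{4t-s}(X_s)$ is at most $\omega$ and has
mean $\dot f_{4t}(i)>\omega/8$. So the event
$U_s=\{\dot f_{4t-s}(X_s)\ge\omega/16\}$ has probability at least $1/16$. On
$U_s$, the bound on $\ddot f$ gives $\dot f_{4t-s-r}(X_s)\ge\omega/32$ for
$0\le r\le H$. Consequently, on $U_s$ and for such $r$,
\[
X_{s+r}=X_s\quad\Longrightarrow\quad M_s-M_{s+r}\ge\omega r/32 .
\]
Cover $[b,H]$ by the intervals $[2^nb,2^{n+1}b]$ with $n\ge0$ and $2^nb\le H$.
The Markov property at time $s$ and Doob's inequality yield
\[
\tfrac14\PP(U_s,\,X_s\notin S)\le
\sum_n\frac{V(s+2^{n+1}b)-V(s)}{(2^nb\,\omega/32)^2}.
\]
Since $\int_0^t(V(s+r)-V(s))\,ds\le r$, we obtain
\[
\int_0^t\PP(U_s,\,X_s\notin S)\,ds\le\frac{2^{14}}{\omega^2b}=\frac t{32},
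\qquad\text{hence}\qquad\int_0^t\PP(X_s\in S)\,ds\ge\frac t{32}.
\]

\emph{The states of $S$ make $\Theta$ increase.} For $j\in S$ put
$\ell_j=\int_0^bP_r(j,j)\,dr$ and $\ell_j'=\int_0^HP_r(j,j)\,dr$. Stopping at
the first visit to $j$ from time $b$ on gives $\ell_j'\le\ell_j+\ell_j'/4$.
From any start, the mean time at $j$ in any window of length $H$ is therefore at
most $\ell_j'\le\frac43\ell_j$. At most $2t/H$ windows cover $[0,t]$, so the
first step gives $\sum_{j\in S}\ell_j\ge H/128$. Moreover, for $j\in S$,
\[
\theta_j(\lambda)\ge\frac{\lambda\ell_j}e,\qquad
\theta_j(\lambda/8)\le\frac\lambda8\cdot\frac43\ell_j
\sum_{n\ge0}e^{-n\lambda H/8}\le\frac{\lambda\ell_j}{6(1-e^{-1})}.
\]
The two bounds differ by more than $\lambda\ell_j/10$. The other $\theta_j$ are
nondecreasing, so
$\Theta(\lambda)-\Theta(\lambda/8)\ge\lambda H/1280\ge2^{-35}t\omega$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{length}]
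Let $\Lambda=\int_0^\infty\omega<\infty$. We split
$\Lambda/4=\int_0^\infty\omega(4t)\,dt$ into three parts.

The times with $\omega(4t)\le\omega(t)/8$ contribute at most $\Lambda/8$.

At times with $t\omega(t)<2^{27}$, the identity
$\LG P_{2t}=[(I+t\LG)P_t]^2\,\LG(I+t\LG)^{-2}$ gives
$\omega(4t)\le(1+2^{27})^2\|\LG(I+t\LG)^{-2}\|$. By Lemma \ref{resolvent},
these times contribute at most $2^{56}N$.

Divide the remaining times into sets $I_n$, $n\in\mathbb Z$, according to
$8^n\le2^{-19}t\omega(t)^2<8^{n+1}$. With $b_n=(2^{19}8^n)^{1/2}$ we have
$b_n\le\sqrt t\,\omega(t)\le3b_n$ on $I_n$. Put
$\Theta_n=\Theta(8^{n+1})-\Theta(8^{n-1})$, so that $\sum_n\Theta_n\le2N$.
Lemma \ref{count} gives $b_n\sqrt t\le2^{35}\Theta_n$ on $I_n$. For nonempty
$I_n$, therefore,
\[
\int_{I_n}\omega(4t)\,dt\le\int_0^{\sup I_n}\frac{3b_n}{\sqrt t}\,dt
\le6\cdot2^{35}\Theta_n .
\]
Altogether $\Lambda/8\le(2^{56}+2^{39})N$, and $C=2^{60}$ will do.
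\end{proof}

\begin{remark}
We have not tried to optimize $C$, but the order $N$ is optimal. Every
eigenvalue $\zeta\ne0$ of $\LG$ gives
$\Lambda\ge|\zeta|/\operatorname{Re}\zeta$, and on the directed cycle this
ratio reaches $1/\sin(\pi/N)$. Dmitriev and Dynkin \cite{dynkin} showed that it
is never larger. Up to the constant, Theorem \ref{length} extends their bound
from a single mode to the whole semigroup.
\end{remark}

\subsection{Main Result and Stability Analysis}

\begin{theorem}\label{main}
For every quasi-strongly connected digraph $\G$ and every $m>0$,
\[
\kappa(\G,m)\le K^*(\G,m)\le3\kappa(\G,m).
\]
More precisely, let $K>3\kappa(\G,m)$ and $T>0$. There is $\Omega\in(0,1)$ such
that, for all large enough $\beta$, the gains $\alpha=\beta/2$, $\beta$ and the
schedule $\mu(t)=\Omega^{\lfloor t/T\rfloor}$ meet Definition \ref{def}.
\end{theorem}

\begin{proof}
Write $\kappa=\kappa(\G,m)$.

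\emph{Sufficiency.} Choose $\gamma\in(0,1/2)$ with
$3\kappa e^{\gamma T}<(1-2\gamma)K$, and put $\Omega=e^{-\gamma T}$. Then
$e^{-\gamma t}\le\mu(t)\le e^{\gamma T}e^{-\gamma t}$. With $z=x_e+2v_e$,
system \eqref{edge} becomes
\[
\dot x_e=v_e=\tfrac12(z-x_e),\qquad
\dot z=-\beta L_ez-\beta L_e(\epsilon_x+2\epsilon_v)+v_e .
\]
There are $c_0,\eta>0$ with $\|e^{-tL_e}\xi\|_m\le c_0e^{-\eta t}\|\xi\|_m$ for
all $\xi$ in the cut space. Take $\beta>\gamma/\eta$ and let
\[
\kappa_\beta=\Bigl\|\int_0^\infty e^{\gamma s/\beta}
\bigl|L_ee^{-sL_e}\bigr|\,m\,ds\Bigr\|_m .
\]
By dominated convergence, $\kappa_\beta\to\kappa$ as $\beta\to\infty$.

Suppose that $t>0$ is the first time at which
$e^{\gamma t}\max(\|x_e\|_m,\|v_e\|_m)=K$. On $[0,t]$ all signals are in range,
so $|\epsilon_x+2\epsilon_v|\le3\mu m$. Variation of constants gives, for
$s\le t$,
\[
e^{\gamma s}\|z(s)\|_m\le Z:=c_0\|z(0)\|_m+3e^{\gamma T}\kappa_\beta
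+\frac{c_0K}{\beta\eta-\gamma}.
\]
The equation for $x_e$ then gives
$e^{\gamma t}\|x_e(t)\|_m\le\|x_e(0)\|_m+Z/(1-2\gamma)$. The same bound holds
for $v_e=(z-x_e)/2$. For large $\beta$ and a small initial state this bound is
less than $K$. So no such $t$ exists, and \eqref{range} holds.

\emph{Necessity.} Let $K$ be feasible with gains $\alpha,\beta$ and schedule
$\mu$. Let $g(t)$ be the matrix function with Laplace transform
$(s^2I+(\alpha+\beta s)L_e)^{-1}L_e$. Then $g(0)=0$, and from the zero initial
state
\[
x_e=-g*(\alpha\epsilon_x+\beta\epsilon_v),\qquad
v_e=-\dot g*(\alpha\epsilon_x+\beta\epsilon_v).
\]
There are arbitrarily large $t$ with $\mu(t)=\min_{[0,t]}\mu$. For such a $t$
and a given $k$, the errors
\[
\epsilon_{x,l}(s)=\epsilon_{v,l}(s)=\mu(t)m_l\operatorname{sgn}g_{kl}(t-s),
\qquad0\le s\le t,
\]
extended by zero, satisfy \eqref{err}. Applying \eqref{range} at time $t$ and
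letting $t\to\infty$, we get $(\alpha+\beta)\int_0^\infty|g|\,m\,dt\le Km$. The
same argument applies to $\dot g$. Hence $h=\alpha g+\beta\dot g$ satisfies
\begin{equation}\label{hbound}
\int_0^\infty|h(t)|\,m\,dt\le Km .
\end{equation}

We now show that $\Gamma\le\int_0^\infty|h|\,dt$, whatever the gains. The
Laplace transform of $h$ is
\[
\hat h(s)=(\phi(s)I+L_e)^{-1}L_e,\qquad\phi(s)=\frac{s^2}{\alpha+\beta s}.
\]
This holds for large $s$, and then for all $s>0$ by analyticity, as $h$ is
integrable. With $a=4\alpha/\beta^2$, the inverse of $\phi$ on $(0,\infty)$ is
\[
\psi(p)=\frac\beta2\Bigl(p+\sqrt{p(p+a)}\Bigr)
=\beta p+\frac\beta{2\pi}\int_0^a\frac p{p+r}\sqrt{\frac{a-r}r}\,dr ;
\]
the integral is evaluated by putting $r=a\sin^2\vartheta$. The last expression
shows that $\psi(0)=0$ and that $\psi'$ is completely monotone. For such a
function there is a convolution semigroup of probability measures $\nu_t$ on
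$[0,\infty)$ with Laplace transforms $e^{-t\psi(p)}$
\cite[Theorem 5.2]{schilling}. The finite matrix measure
$\int_0^\infty h(t)\nu_t\,dt$ has Laplace transform
\[
\hat h(\psi(p))=(pI+L_e)^{-1}L_e .
\]
By uniqueness, it is the measure $L_ee^{-sL_e}ds$. Taking total variations
entry by entry gives $\Gamma\le\int_0^\infty|h|\,dt$. With \eqref{hbound}, this
yields $\kappa\le K$.
\end{proof}

We next optimize the scale factors.

\begin{theorem}\label{scaled}
For $N\ge4$, with $\G$ ranging over the quasi-strongly connected weighted
digraphs on $N$ nodes,
\[
\tfrac12(N-3)^2\le\sup_{\G}\,\inf_{m>0}K^*(\G,m)\le3CN^2 .
\]
If $\G$ is strongly connected, then $K^*(\G,c)\le3CN^2$, where $c_k$ is the
commute time between the two ends of $e_k$.
\end{theorem}

\begin{proof}
By Theorem \ref{main} and \eqref{cw}, it suffices to estimate $\kappa(\G,c)$
and $\rho(\Gamma)$.

\emph{Upper bound.} First let $\G$ be strongly connected, with stationary law
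$\pi$, and let $e_k=(j,i)$. Apply Lemma \ref{facts}(a) to both legs of a round
trip and use (b). For every $f$, this gives
\[
2|f(i)-f(j)|\le c_k\sum_{y'}\pi_{y'}|(\LG f)(y')| .
\]
Take $f=P_t(\cdot,y)$. The time-reversed chain, with Laplacian $\LG^*$ and
transition matrix $P_t^*$, satisfies
$\pi_{y'}(\LG P_t)(y',y)=\pi_y(\LG^*P_t^*)(y,y')$. So the sum is at most
$\pi_y\|\LG^*P_t^*\|$. By \eqref{entry} and Theorem \ref{length} for the
reversed chain,
\begin{equation}\label{rankone}
\Gamma_{kl}\le\tfrac12CN\,c_k\varphi_l,\qquad
\text{where }\varphi_l=\pi_yw_l\text{ for }e_l=(y',y).
\end{equation}

Regard each $e_l$ as an undirected link of conductance $\varphi_l$. We need the
known bound $c_k\le2R(i,j)$ (cf.\ \cite{doyle,tetali}), and recall its proof.
Let $f(y)=\PP_y(\tau_i<\tau_j)$. Then $\LG f$ vanishes off $\{i,j\}$, and Lemma
\ref{facts}(a),(b) give $1=c_k\pi_i(\LG f)(i)$. By stationarity and Lemma
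\ref{facts}(c),
\[
\frac1{c_k}=\sum_y\pi_yf(y)(\LG f)(y)
=\frac12\sum_l\varphi_l(f(y)-f(y'))^2\ge\frac1{2R(i,j)} .
\]
Foster's identity now gives $\sum_l\varphi_lc_l\le2(N-1)$. By \eqref{rankone},
$\Gamma c\le CN^2c$.

For general $\G$, add all missing edges with weight $\delta$, and call the
resulting matrix $\Gamma^\delta$. By \eqref{entry} and Fatou's lemma,
$\Gamma_{kl}\le\liminf_{\delta\to0}\Gamma^\delta_{kl}$ for the original edges.
The spectral radius of a nonnegative matrix is monotone in the entries and
dominates that of any principal submatrix. Hence
$\rho(\Gamma)\le\liminf\rho(\Gamma^\delta)\le CN^2$.

\emph{Lower bound.} We make the chain cross one long path many times, on widely
separated time scales. Let $n=\lfloor N/2\rfloor$. Join $1,\dots,n$ in a path
with weight $1$ in both directions. For $s=1,\dots,n$, let $o_s=1$ if $s$ is
odd and $o_s=n$ if $s$ is even, and set
\[
a_{o_s,\,n+s}=\delta^s,\qquad a_{n+s,\,o_s}=\delta^{2s}.
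\]
If $N$ is odd, add a node that only measures node $1$. The chain never enters
it, so it can be ignored. The chain is reversible, with mass $1$ at the path
nodes and $\delta^{-s}$ at $n+s$.

Start at a path node $y$, put $t_s=\delta^{1/2-2s}$, and let $\delta\to0$ with
$n$ fixed. We claim that $P_{t_s}(y,n+s)\to1$. Delete the nodes beyond $n+s$
for the moment. All resistances to $n+s$ are then $O(\delta^{-s})$. By Lemma
\ref{facts}(d), the mean of $\tau_{n+s}$ is $O(\delta^{1-2s})=o(t_s)$, and the
mean time on the path before $\tau_{n+s}$ is $O(\delta^{-s})$. The deleted
nodes are entered only from the path, at rate $O(\delta^{s+1})$. So the full
chain visits one of them before $n+s$ with probability $O(\delta)$. Once at
$n+s$, it leaves within time $t_s$ with probability at most
$\delta^{2s}t_s=\delta^{1/2}$. This proves the claim.

Cut the tree at a link $\{i,i+1\}$ of the path, and let $p(t)$ be the
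probability that $X_t$ is on the side of $i+1$. By reversibility,
\[
\dot p=P_t(y,i)-P_t(y,i+1)=P_t(i,y)-P_t(i+1,y).
\]
At the times $t_1<\dots<t_n$, the value of $p$ is alternately near $0$ and near
$1$. By \eqref{entry}, $\Gamma_{kl}\ge n-1-o(1)$ whenever $e_k$ and $e_l$ are
among the $2(n-1)$ edges of the path. Thus $\rho(\Gamma)\ge2(n-1)^2-o(1)$, and
$2(n-1)^2\ge(N-3)^2/2$.
\end{proof}

A common zooming variable is far more expensive.

\begin{theorem}\label{common}
Let $N\ge3$. Over the quasi-strongly connected weighted digraphs on $N$ nodes,
$K^*(\G,\one)$ is unbounded. Over those with all weights equal to $1$,
\[
(N-2)!\le\max_{\G}K^*(\G,\one)\le6CN^2\,N! .
\]
\end{theorem}

\begin{proof}
For $e_k=(j,i)$, formula \eqref{entry} gives
\begin{equation}\label{row}
(\Gamma\one)_k=\int_0^\infty\sum_yd_y|P_t(i,y)-P_t(j,y)|\,dt .
\end{equation}

\emph{Lower bounds.} On the nodes $0,\dots,N-1$, let each $s\ge1$ measure $s-1$
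and all $s'>s$, with unit weights. Node $0$ is absorbing and $d_0=0$. So
$J=\int_0^\infty P_td\,dt$ is finite and $\LG J=d$. For $D_s=J_s-J_{s-1}$ this
reads
\[
D_s=d_s+\sum_{s'>s}a_{ss'}(J_{s'}-J_s).
\]
Downward induction gives $D_{N-1}=1$, $D_s\ge1$ and $D_s\ge(N-1-s)D_{s+1}$. By
\eqref{row}, $\kappa(\G,\one)\ge D_1\ge(N-2)!$. If $a_{12}$ is changed to $W$,
then $D_1\ge WD_2\ge W$. Both lower bounds follow from Theorem \ref{main}.

\emph{Upper bound.} Let $o$ be the root of a spanning tree. Consider a node
from which the chain needs $s\ge1$ jumps to reach $o$. It cannot jump to itself
or to the last $s-1$ nodes of a shortest route, so its degree is at most $N-s$.
From any node the chain thus follows a given shortest route with probability at
least $1/(N-1)!$. Each attempt takes at most $N-1$ jumps, and the holding times
off $o$ have mean at most $1$. Hence $\EE_i\tau_o\le N!$. Lemma \ref{facts}(a)
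gives
\[
\sum_y|P_t(i,y)-P_t(o,y)|\le N!\,\omega(t).
\]
By \eqref{row} and Theorem \ref{length}, $\kappa(\G,\one)\le2CN^2N!$. Now apply
Theorem \ref{main}.
\end{proof}

The gap between Theorems \ref{scaled} and \ref{common} is not produced only by
worst-case errors or by the ban on saturation. The next result concerns the
exact protocol of \cite{zeng}. It uses the fact that a directed cycle with
sign-like couplings can drift while in agreement, as observed for first-order
agents in \cite{wei}.

\begin{theorem}\label{exact}
For $N=3n+1$, $n\ge3$, there is a quasi-strongly connected digraph with unit
weights that has the following property. Let $m=\one$ and let $K\le3^{n-2}$ be
even. For all $\alpha,\beta>0$ and every positive step function $\mu$, protocol
\eqref{protocol} has Filippov solutions that start arbitrarily near agreement
and along which $v_e\not\to0$.
\end{theorem}

\begin{proof}
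Take a leader at rest at $0$, and $n$ layers of three agents. Each agent of
layer $s$ measures its counterpart in layer $s-1$, or the leader if $s=1$. If
$s<n$, it also measures all of layer $s+1$. The agents of layer $n$ are joined
in a directed cycle.

Let $\bar q_\mu$ be $q_\mu$ with its jumps filled in, which is an odd
set-valued map. With $\xi_0=0$, consider
\begin{gather*}
\ddot\xi_s=-F_s+3F_{s+1}\quad(1\le s<n),\qquad
\ddot\xi_n=-F_n+\tfrac13(\alpha+\beta)\mu,\\
F_s\in\alpha\bar q_\mu(\xi_s-\xi_{s-1})
+\beta\bar q_\mu(\dot\xi_s-\dot\xi_{s-1}).
\end{gather*}
On each step of $\mu$, the accelerations form a bounded upper semicontinuous
map with compact convex values. So solutions exist for all time.

Placing all agents of layer $s$ at $\xi_s$ gives a Filippov solution of the
full system. To see this, perturb the positions and velocities of whole layers
so that each of the $2n$ differences between layers moves off any threshold, to
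a side of our choice. Then perturb the agents of layer $n$ by much less, so that
the position and velocity differences around the cycle have a chosen rotation
of the signs $(+,+,-)$. The vector field is continuous at the perturbed states,
and all these choices are independent. Convex combinations of the resulting
values give every admissible $(F_s)$. Averaging over the three rotations gives
each agent of layer $n$ the force $(\alpha+\beta)\mu/3$.

Since $|F_1|\le(\alpha+\beta)(K-1)\mu$, we have
\[
\frac d{dt}\sum_{s=1}^n3^{s-1}\dot\xi_s
=-F_1+3^{n-2}(\alpha+\beta)\mu\ge0 .
\]
If the sum starts positive, the velocities cannot all tend to that of the
leader.
\end{proof}

\begin{remark}
The upper bounds apply to all Filippov solutions under \eqref{protocol}. On the
digraphs of Theorem \ref{exact}, scale factors thus reduce the number of levels
of the exact quantizer from exponential in $N$ to $O(N^2)$. The lower bounds in
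Theorems \ref{main}--\ref{common} refer to Definition \ref{def}. They are not
claimed for designs that saturate on purpose or exploit a particular rounding
rule.
\end{remark}

\begin{remark}
In Theorem \ref{scaled} only the number of levels is independent of the graph.
The gains and scale factors are computed offline from it. Also, $\log_2K$ is the
word length of a measurement, not a number of bits per second.
\end{remark}

\section{Numerical Example}

Up to relabelling, the five-agent digraph of \cite{zeng} has edges $(1,2)$,
$(2,3)$, $(3,4)$, $(3,5)$, $(5,1)$ with weights $0.12$, $0.24$, $0.44$, $0.43$,
$0.09$. It is simulated there with $\mathcal M=63$ and $\Delta=0.1$, which is
$K=1260$ in our notation.

Run two independent copies of the chain from $i$ and $j$, and merge them when
they meet. This coupling bounds \eqref{row} by the mean total number $J_{ij}$
of jumps up to the meeting. Here each node $i$ measures a single node $i^-$, so
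\[
J_{ii}=0,\qquad
J_{ij}=1+\frac{d_iJ_{i^-j}+d_jJ_{ij^-}}{d_i+d_j}\quad(i\ne j).
\]
On the five edges the solution is $2.51$, $2.15$, $2.28$, $2.26$, $3.84$, to two
decimals. Hence $\kappa(\G,\one)<4$. By Theorem \ref{main}, twelve levels give
exponential edge agreement without saturation, provided that the gains are
large and the zooming is slow enough. The large constant $C$ plays no part in
such a computation for a given graph.

\section{Conclusion}

For saturation-free edge agreement under worst-case errors, the impulse response
of the directed edge Laplacian determines the necessary word length of the
zooming scheme to within two bits. With a common zooming variable, the worst
case is unbounded over the weights and is $\log_2N!+O(\log N)$ bits for unit
weights. With one fixed scale factor per edge it is $2\log_2N+O(1)$ bits,
uniformly in the weights. The best constant in Theorem \ref{length} remains
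open, as does the exact growth rate for the uniform quantizer when saturation
is allowed.

\end{document}
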